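# The Price of Stable Regularization in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized empirical risk minimization (RERM) has low regret whenever it is leave-one-out stable. For linear problems with centrally symmetric action and loss sets, a converse holds: some stable regularizer nearly attains the minimax regret. We determine what survives of this converse for arbitrary bounded losses, allowing the learner to minimize over pessimistic surrogates of the loss. Qualitatively, it survives: a problem is online learnable if and only if it has a stable surrogate RERM. Quantitatively, it fails exponentially. We construct a problem with regret $O(\sqrt{T\log T})$ on which stability certifies no regret bound better than $T/\log^2T$, for any regularizer and any surrogates. Conversely, every problem with polynomially decaying average regret has a stable surrogate RERM certifying $T/(\log\log T)^c$.

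## 1 Introduction

Regularization is a standard way to design online learners. Given a loss $f:\mathcal H\times\mathcal Z\to[0,1]$, a learner chooses a distribution $\pi_t$ on $\mathcal H$, observes $z_t$, and pays $f(\pi_t,z_t)=\mathbb E_{h\sim\pi_t}f(h,z_t)$. The problem is *online learnable at rate $v$* if $v$ is nonincreasing, $v(T)\to0$, and some learner satisfies

$$\sum_{t=1}^Tf(\pi_t,z_t)-\inf_{h\in\mathcal H}\sum_{t=1}^Tf(h,z_t)\le Tv(T)\quad\text{for all }T\text{ and all }z_1,\dots,z_T.$$

A basic question is whether stable regularization accounts for all of online learning. For i.i.d. data, learnability is equivalent to the existence of a stable approximate empirical risk minimizer (Shalev-Shwartz et al., 2010). Ross and Bagnell (2011) proved that a leave-one-out stable RERM suffices online, and left its necessity open for general losses. Srebro et al. (2011) and Gatmiry et al. (2024) obtained suitable regularizers, at essentially the minimax rate, for centrally symmetric linear problems. The latter authors pose the removal of symmetry as an open direction.

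Symmetry matters because it turns a regret bound into a martingale inequality over the whole class. Without it, no such inequality need hold. For instance, any class becomes learnable after adding one hypothesis whose loss is identically zero.

In this paper, we study the question for a broad family of rules, **Sur**rogate **RERM** (`Sur-RERM`), in which a hypothesis may be charged more than its true loss. We prove that stable rules of this kind exist for every online learnable problem, with an explicit rate. We also prove that they can need exponentially more rounds than an unrestricted learner.

## 2 Prior Works on Stable Regularization

A *data set* is a finitely supported function $G:\mathcal Z\to[0,\infty)$, with total weight $|G|$. We write $\langle \ell,G\rangle=\sum_z\ell(z)G(z)$, and $e_z$ for a unit weight at $z$. A *batch* is a data set $\nu$ with $|\nu|\le1$.

Allowing a batch in each round makes the loss set convex, as is customary in online linear optimization. It does not make learning harder. One can sample a point from each batch, skip the round with probability $1-|\nu|$, and apply Jensen's inequality.

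**Stable RERM.** An RERM returns a minimizer $\pi_G$ of $\langle f(\pi,\cdot),G\rangle+R(\pi)$. We use the stability notion of Bousquet and Elisseeff (2002), applied to batches.

**Definition 1 (Leave-One-Out Stability).** A map $G\mapsto\ell_G\in\mathbb R^{\mathcal Z}$ is *$\varepsilon$-stable up to $T$* if $\|\ell_{G+\nu}-\ell_G\|_\infty\le\varepsilon$ for all $G$ and all batches $\nu$ with $|G+\nu|\le T$.

For an RERM, $\ell_G=f(\pi_G,\cdot)$. Ross and Bagnell (2011) need stability only at the removed example. They prove its necessity for binary classification and for problems with sub-exponential covers.

**Symmetric problems.** Building on Pisier (1975), Srebro et al. (2011) construct a uniformly convex regularizer whose regret bound is within logarithmic factors of any achievable polynomial rate. Gatmiry et al. (2024) obtain a constant factor for the asymptotic $\sqrt T$ rate in finite dimension. Uniform convexity gives stability in the sense of Definition 1. Both results assume that the action and loss sets are centrally symmetric.

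**Potentials and mistake bounds.** Abernethy et al. (2009) bound regret through the smoothness of the minimum expected loss. Foster et al. (2018) relate potentials to martingale inequalities. Our duality step is in this tradition. We also use the standard optimal algorithm of Littlestone (1988), in a form close to the sequential minimax dimension of Raman et al. (2025), and the description of experts by their mistakes due to Ben-David et al. (2009).

## 3 Sur-RERM: Surrogate Regularized Empirical Risk Minimization

### 3.1 Surrogate losses and general framework

A *surrogate* is a function $\ell:\mathcal Z\to[0,2]$ such that $\ell\ge f(\pi,\cdot)$ everywhere for some distribution $\pi$, called a *witness*. Let $\mathcal S$ be the set of surrogates. Using $\mathcal S$ as the hypothesis class changes neither the best loss in hindsight nor the achievable regret.

**Definition 2 (Stable Sur-RERM).** An *$(\varepsilon,T)$-stable* `Sur-RERM` consists of a regularizer $R:\mathcal S\to[0,\infty]$ and minimizers

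$$\ell_G\in\arg\min_{\ell\in\mathcal S}\{\langle\ell,G\rangle+R(\ell)\},\qquad |G|\le T,$$

such that $R(f(h,\cdot))\le\varepsilon T$ for all $h\in\mathcal H$, and $G\mapsto\ell_G$ is $\varepsilon$-stable up to $T$. Let $\sigma(T)$ be the infimum of the $\varepsilon$ for which such a rule exists.

Ordinary randomized RERM is the case in which $R=\infty$ outside $\{f(\pi,\cdot)\}$. We do not require $R$ to be convex.

> **Algorithm 1 (`Sur-RERM`).** Set $G_0=0$. For $t=1,\dots,T$:
> 1. Compute $\ell_{G_{t-1}}$ and play one of its witnesses.
> 2. Receive a batch $\nu_t$ and set $G_t=G_{t-1}+\nu_t$.

The usual be-the-leader argument bounds the regret of Algorithm 1 by $2\varepsilon T$. Thus $\sigma(T)$ measures the best average regret that stability can certify. Table 1 compares the available guarantees.

| | Assumption | Guarantee from stable regularization |
|---|---|---|
| Ross and Bagnell (2011) | binary classification or small covers | vanishing average regret |
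| Srebro et al. (2011) | symmetric sets | minimax up to logarithms |
| Gatmiry et al. (2024) | symmetric, finite dimension | minimax up to a constant |
| **Theorem 1** (with surrogates) | bounded loss | vanishing average regret |
| **Theorem 2** (with or without surrogates) | a problem with $v=O(\sqrt{\log T/T})$ | no better than $1/\log^2T$ |

*Table 1: Converses to the statement that a stable RERM has no regret.*

For a problem learnable at rate $v$, put $k(\varepsilon)=\min\{k\ge2:v(k)\le\varepsilon\}$.

**Theorem 1.** *A problem is online learnable if and only if $\sigma(T)\to0$. More precisely, suppose it is learnable at rate $v$. Let $0<\varepsilon\le1/60$, $J=\lceil1/\varepsilon\rceil k(\varepsilon)$ and $d=k(\varepsilon/(4J))$. For an absolute constant $C$,*

$$\log\log T\ge CJ\log(dJ/\varepsilon)\quad\Longrightarrow\quad\sigma(T)\le200\varepsilon .$$

*In particular, if $v(T)=O(T^{-a})$, then $\sigma(T)=O((\log\log T)^{-c})$ for every $c<a/(1+a)$.*

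The proof constructs a convex potential on data sets that is nearly linear over unit steps. By duality, the obstruction is a process that alternates two operations: it randomly resamples a small part of a data set, and it averages data sets from different histories. An online adversary cannot imitate the averaging. We show that such a process gains little by running a mistake-bounded learner along it both forward and backward in time.

### 3.2 Example: Zigzag Balls in a Group

Consider words in the *positive* letters $x,y$ and the *negative* letters $x^{-1},y^{-1}$. For each even $r\ge2$, choose a finite group $\Gamma_r$ generated by $x,y$ in which no nonempty reduced word of length at most $2^{r+4}$ is the identity. Such groups exist because free groups are residually finite (Lyndon and Schupp, 1977).

Let $W_r$ be the set of reduced words of the form

$$w_0w_1\cdots w_r,\qquad |w_j|\le2^j,\tag{1}$$

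where $w_j$ has only positive letters for even $j$ and only negative letters for odd $j$. Factors may be empty.

Let $\mathcal H=\mathcal Z$ be the disjoint union of the groups $\Gamma_r$. Set $f(c,z)=1-1/r$ if $c\in\Gamma_r$ and $z\in cW_r$. Set $f(c,z)=1$ otherwise.

**Theorem 2.** *This problem is online learnable with regret $O(\sqrt{T\log T})$. For every $T\ge2$, with $r=2\lceil\log_2T\rceil$,*

$$\sigma(T)\ge\frac1{r(10r+24)}=\Omega\Big(\frac1{\log^2T}\Big).$$

An unrestricted learner therefore reaches average regret $\varepsilon$ in $\widetilde O(\varepsilon^{-2})$ rounds. An $(\varepsilon,T)$-stable rule requires $T\ge\exp(\Omega(\varepsilon^{-1/2}))$.

The learner approaches the unknown center with about two mistakes per factor in (1). A stable rule, in contrast, cannot react to each of the $2^r$ averaging steps permitted by the last factor. It must then return nearly the same surrogate along a zigzag of $O(r)$ steps. No ball meets the data at both ends of that zigzag.

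## 4 Conclusion and Future Work

Stable regularization over surrogates characterizes online learnability for all bounded losses, but it does not characterize rates even up to a polynomial.

Three limitations remain. First, the upper bound on the required horizon is doubly exponential and the lower bound is singly exponential. Second, the lower bound uses batches, so rules that are stable only on unweighted samples might achieve better rates. Third, Theorem 1 is an existence result that uses surrogates, and it gives no efficient algorithm.

## A Useful Lemmas

We work with gains. Let $Q=\{1-f(\pi,\cdot)\}$, a convex set, and let $M(G)=\sup_{q\in Q}\langle q,G\rangle$. The function $M$ is subadditive and positively homogeneous. Throughout this section the problem is learnable at rate $v$.

**Lemma 1.** *(a) If $\langle s,G\rangle\le M(G)$ for all $G$, then for every $\varepsilon>0$ some $q\in Q$ satisfies $q\ge s-\varepsilon$.*

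*(b) If $z_1,\dots,z_k$ are i.i.d. from a finitely supported $P$, then $\mathbb EM(\sum_ie_{z_i})\le k(M(P)+v(k))$.*

*Proof.* (a) Otherwise, in each round there is a $z_t$ at which the learner gains less than $s(z_t)-\varepsilon$. Its regret on this sequence is at least $\varepsilon T$ for every $T$. (b) The learner's expected gain is at most $M(P)$ per round. ∎

**Lemma 2.** *Let $\mathcal Z$ be finite, and replace $Q$ by its closure. Let $\eta\in(0,1)$ and $d=k(\eta/4)$. Call the multiples of $\eta/2$ in $[0,1]$ labels. There is a map from finite lists of labelled points to $Q$ with the following property.*

*Start from the empty list and present points $z$ with targets $\theta$. Whenever the current output $h$ has $h(z)<\theta-\eta$, make an update: append $z$, labelled by $\theta$ rounded down. If some $q\in Q$ has $q(z)\ge\theta$ for every presented pair, then there are fewer than $d$ updates.*

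*Proof.* For $U\subseteq Q$ let $U_{z,y}=\{q\in U:q(z)\ge y\}$. Set $\dim\emptyset=-1$, and say $\dim U\ge0$ if $U\neq\emptyset$. Say $\dim U\ge j+1$ if some distribution on labelled points $(z,y)$, with $z$-marginal $P$, has $\mathbb Ey\ge M(P)+\eta/2$ and $\dim U_{z,y}\ge j$ throughout its support. This dimension is monotone in $U$.

If $\dim Q\ge j\ge1$, sampling successively from these distributions forces expected regret at least $j\eta/2$ in $j$ rounds. Hence $\dim Q<d$.

For nonempty $U$ let $A=\{(z,y):\dim U_{z,y}=\dim U\}$. Every distribution on $A$ has $\mathbb Ey<M(P)+\eta/2$. By the minimax theorem, some $h\in Q$ satisfies $h(z)\ge y-\eta/2$ on $A$. Output this $h$, where $U$ consists of the $q$ with $q(z)\ge y$ for all listed pairs. If that set is empty, output a fixed element of $Q$.

An appended pair has $h(z)<y-\eta/2$, so it lies outside $A$. It therefore lowers the dimension, while $U$ stays nonempty. ∎

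Let $N\ge n$ be a power of two. An *$(n,N)$-chain* is a finite-state Markov chain $S_0,\dots,S_N$, with data sets $G_t,\mu_t$ determined by $S_t$ and $\xi_t$ determined by $(S_t,S_{t+1})$, such that

$$|G_0|\le2n,\qquad\mu_t\le G_t,\qquad|\mu_t|\le n/N,\qquad|\xi_t|\le1,$$

$$\mathbb E[\xi_t\mid S_t]=\mu_t,\qquad G_{t+1}\le\mathbb E[G_t-\mu_t+\xi_t\mid S_{t+1}].$$

**Lemma 3.** *Let $\varepsilon,J,d$ be as in Theorem 1. There is an $n_0$ with $\log\log n_0=O(J\log(dJ/\varepsilon))$ such that every $(n,N)$-chain with $n\ge n_0$ satisfies*

$$\mathbb EM(G_N)\le\mathbb EM(G_0)+20\varepsilon n.$$

*Proof.* Restrict $\mathcal Z$ to the finitely many points used by the chain, and replace $Q$ by its closure.

**Step 1: parameters.** Put $k=k(\varepsilon)$, $r=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon/J$, so that $J=kr>r$. Set $m_0=1$. For $j=1,\dots,J$ define the following.

- $L_j$ is the least power of two that is at least $2d^2m_{j-1}/\eta^2$.
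- $E_j$ is the set of *codes*. A code consists of a starting index in $[L_j]$ and a list of fewer than $d$ pairs (index in $[L_j]$, label). Thus $|E_j|\le L_j(4L_j/\eta)^d$.
- $m_j=m_{j-1}L_j|E_j|$, $\ \gamma_j=\eta^2/m_j$, and $K_j=\lceil\gamma_j^{-1}\log\gamma_j^{-1}\rceil$.

Let

$$\Lambda=\prod_{j=1}^J\big(4L_j(K_j+1)/\eta\big)^{dm_{j-1}},\qquad n_0=\max\{L_J,\ \varepsilon^{-2}\log\Lambda\}.$$

Since $\log m_j\le(d+3)\log m_{j-1}+O(d\log(d/\eta))$, the number $n_0$ has the stated size.

At *level* $j$, partition $\{0,\dots,N-1\}$ into $L_j$ equal intervals. These partitions are nested. For an interval $\Delta=[a,b)$ write $b(\Delta)=b$ and

$$\xi_\Delta=\sum_{t\in\Delta}\xi_t,\qquad\mu_\Delta=\sum_{t\in\Delta}\mu_t,\qquad A_\Delta=\mathbb E\Big[G_0+\sum_{t<b}\xi_t\Bigm|S_b\Big].$$

Then $\mathbb E|A_\Delta|\le3n$ and $|\mu_\Delta|\le n/L_j$. The difference $|\xi_\Delta|-|\mu_\Delta|$ is a sum of martingale differences with variance at most $n/L_j$. Hence

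$$(\mathbb E|\xi_\Delta|^2)^{1/2}\le2n/L_j.\tag{2}$$

For every level $j$ and interval $\Delta$ of that level, draw one point $X_\Delta$ from $\xi_\Delta$, one point $Y_\Delta$ from $\mu_\Delta$, and $K_j$ *reference points* from $A_\Delta$. Each measure is normalized, and a zero measure yields a fixed point. All draws use independent seeds, which are independent of the chain.

**Step 2: hypotheses determined by the future.** A *word* of length $j\le J$ is a sequence $\alpha=(\Delta_1,e_1)\cdots(\Delta_j,e_j)$, where $\Delta_i$ has level $i$, $e_i\in E_i$, and $b(\Delta_1)\ge\dots\ge b(\Delta_j)$. There are at most $m_j$ such words. Put $b(\alpha)=b(\Delta_j)$ and $b(\emptyset)=N$.

We define $q^\alpha\in Q$ recursively. Let $q^\emptyset$ be a function of $S_N$ that maximizes $\langle q,G_N\rangle$.

For $\alpha=\beta(\Delta,e)$ of length $j$, run the learner of Lemma 2 from the empty list. Begin at the level-$j$ interval given by the starting index of $e$ and move left, processing only intervals strictly to the right of $\Delta$. In each processed interval $\Delta'$:

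1. Present its reference points with targets $q^\beta(z)-\eta$.
2. If $e$ lists $\Delta'$, append $Y_{\Delta'}$ with the first label listed for it.

Let $h^\alpha$ be the resulting output. Set $q^\alpha=h^\alpha$ if

$$A_\Delta\{z:h^\alpha(z)<q^\beta(z)-2\eta\}\le\gamma_j|A_\Delta|,\tag{3}$$

and set $q^\alpha=q^\beta$ otherwise. By induction, $q^\alpha$ is determined by $(S_u)_{u\ge b(\alpha)}$ and the seeds of levels at most $j$.

Let $B^\alpha=\{z:q^\alpha(z)<q^\beta(z)-2\eta\}$. The Markov property gives

$$\mathbb E\Big(G_0+\sum_{t<b(\alpha)}\xi_t\Big)(B^\alpha)=\mathbb EA_\Delta(B^\alpha)\le3\gamma_jn.$$

Let $B_t$ be the union of the $B^\alpha$ over nonempty words with $b(\alpha)>t$. Summing over words,

$$\mathbb EG_0(B_0)+\sum_t\mathbb E\xi_t(B_t)\le3J\eta^2n\le3\varepsilon n.\tag{4}$$

**Step 3: hypotheses determined by the past and a short record.** Fix a word $\beta$ of length $j-1$. Its *forward pass* runs the learner through the level-$j$ intervals from left to right. It presents $X_\Delta$ and the reference points, with targets $q^\beta(z)$. Let $p^\beta_\Delta$ be the output on entering $\Delta$.

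Let $I$ record the positions and labels of the updates in all forward passes, for all $\beta$ with $|\beta|<J$. It takes at most $\Lambda$ values. For $\Delta=[a,b)$, the hypothesis $p_\Delta^\beta$ is a function of $I$, the seeds, and $S_0,\dots,S_a$.

The intervals with no forward update form at most $d$ consecutive stretches. On each stretch, $p_\Delta^\beta$ equals a fixed $p\in Q$, and $p\ge q^\beta-\eta$ at all reference points of the stretch.

On each stretch run a fresh *backward pass*, from right to left. In each interval it presents the reference points with targets $q^\beta(z)-\eta$, and then $Y_\Delta$ with target $p(Y_\Delta)$. All targets are dominated by $p$, so this pass makes fewer than $d$ updates. Its starting interval and its updates at the points $Y_\Delta$ form a code $e$. Whenever $\Delta$ lies in the stretch and $\beta(\Delta,e)$ is a word, the output on entering $\Delta$ is exactly $h^{\beta(\Delta,e)}$.

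Let $\mathcal E_j$ be the event that every word $\alpha=\beta(\Delta,e)$ of length $j$ violating (3) has $h^\alpha<q^\beta-2\eta$ at some reference point of $\Delta$. For fixed $\alpha$, neither $h^\alpha$ nor $q^\beta$ uses the seeds of those points. Therefore

$$\mathbb P(\mathcal E_j^c)\le m_j(1-\gamma_j)^{K_j}\le\eta^2.$$

Call a level-$j$ interval *good* if $\mathcal E_j$ holds and no forward or backward pass of that level updates in it. At most $2d^2m_{j-1}$ intervals contain an update, so

$$\sum_\Delta\mathbb P(\Delta\text{ is not good})\le2\eta^2L_j.\tag{5}$$

With $\beta$ ranging over words of length $j-1$ such that $b(\beta)\ge b(\Delta)$, define

$$B'_\Delta=\bigcup_\beta\{z:p_\Delta^\beta(z)<q^\beta(z)-\eta\},\qquad B''_\Delta=\bigcup_\beta\Big\{z:\max_{e\in E_j}q^{\beta(\Delta,e)}(z)<p_\Delta^\beta(z)-\eta\Big\}.$$

If $\Delta$ is good, then $X_\Delta\notin B'_\Delta$. Moreover, each backward output passes the test (3) and is not updated at $Y_\Delta$, so $Y_\Delta\notin B''_\Delta$.

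The set $B'_\Delta$ does not depend on the seed of $X_\Delta$, and $B''_\Delta$ does not depend on the seed of $Y_\Delta$. So the expected fraction of $\xi_\Delta$ in $B'_\Delta$, and that of $\mu_\Delta$ in $B''_\Delta$, are each at most $\mathbb P(\Delta\text{ is not good})$.

Let $B'_t$ and $B''_t$ be the unions of these sets over the $J$ intervals containing $t$. By (2), (5) and Cauchy–Schwarz,

$$\sum_t\mathbb E\xi_t(B'_t)\le2\sqrt2\,J\eta n\le3\varepsilon n,\qquad\sum_t\mathbb E\mu_t(B''_t)\le2J\eta^2n\le2\varepsilon n.\tag{6}$$

**Step 4: the value of a point.** A word $\beta$ is *live at $t$* if $|\beta|<J$ and $b(\beta)>t$. A *request* is a pair $(t,\chi)$, where $0\le t<N$ and $\chi$ assigns a code in $E_{|\beta|+1}$ to each word $\beta$ with $|\beta|<J$.

Applying this request to a word $\beta$ live at $t$ gives $\beta(\Delta,\chi(\beta))$, where $\Delta\ni t$ has level $|\beta|+1$. This is a word because the partitions are nested. For this $\Delta$, write $p_t^\beta=p_\Delta^\beta$.

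A *plan* is a sequence of requests with strictly decreasing times. A word *serves* a plan of $i$ requests if there are positions $j_1<\dots<j_i$ such that its prefix of length $j_u$ results from applying the $u$th request to the preceding prefix. It *ends* the plan if $j_i$ can be taken to be its length. Every word serves the empty plan, and only the empty word ends it. Define

$$V_t^i(z)=\max_{\substack{\text{plans of at most }i\text{ requests}\\\text{at times}\ \ge t}}\ \ \min_{\alpha\text{ ends the plan}}\ \min\{1,\ q^\alpha(z)+2|\alpha|\eta\},\qquad i\le r+1,$$

$$F_t^i(z)=\max_{\substack{\text{plans of at most }i\text{ requests}\\\text{at times}\ >t}}\ \ \min_{\substack{\beta\text{ serves the plan}\\\beta\text{ live at }t}}\ \min\{1,\ p_t^\beta(z)+(2|\beta|+1)\eta\},\qquad i\le r.$$

The minima are over nonempty sets, since the requests can be applied successively to the empty word. Put $V_t=\frac1r\sum_{i=1}^rV_t^i$ and $F_t=\frac1r\sum_{i=1}^rF_t^i$. Both take values in $[0,1]$. Also $V_{t+1}\le V_t$, $V_N=q^\emptyset$, and $V_t$ is determined by the seeds and $(S_u)_{u\ge t}$.

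We claim that

$$V_{t+1}\le F_t\ \text{ outside }B_t\cup B'_t,\qquad F_t\le V_t+1/r\ \text{ outside }B''_t.\tag{7}$$

For the first inequality, let $\beta$ be live at $t$ and serve a plan attaining $V_{t+1}^i(z)$. Some prefix $\alpha$ of $\beta$ ends the plan. For $z\notin B_t\cup B'_t$,

$$q^\alpha(z)+2|\alpha|\eta\le q^\beta(z)+2|\beta|\eta\le p_t^\beta(z)+(2|\beta|+1)\eta.$$

For the second, take a plan attaining $F_t^i(z)$. Append the request $(t,\chi)$, where $\chi(\beta)$ maximizes $q^{\beta(\Delta,e)}(z)$ over $e$ for each live $\beta$. Every word $\alpha$ ending the new plan results from applying this request to a live $\beta$ serving the old one. For $z\notin B''_t$,

$$q^\alpha(z)+2|\alpha|\eta\ge p_t^\beta(z)+(2|\beta|+1)\eta.$$

Hence $F_t^i(z)\le V_t^{i+1}(z)$. Averaging over $i$ proves (7).

**Step 5: summation.** The chain inequality and the Markov property give

$$\mathbb E\langle V_{t+1},G_{t+1}\rangle\le\mathbb E\langle V_{t+1},G_t-\mu_t+\xi_t\rangle.$$

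Since $G_t-\mu_t\ge0$ and $V_{t+1}\le V_t$,

$$\mathbb EM(G_N)\le\mathbb E\langle V_0,G_0\rangle+\sum_t\mathbb E\big[\langle V_{t+1},\xi_t\rangle-\langle V_t,\mu_t\rangle\big].\tag{8}$$

Replacing $I$ by a fixed value $\iota$ turns $F_t$ into a function $F_t^\iota$ determined by the seeds and $S_0,\dots,S_t$. Using $e^{\varepsilon u}\le1+(\varepsilon+\varepsilon^2)u$ on $[0,1]$ and conditioning successively,

$$\mathbb E\exp\Big(\sum_t\big[\varepsilon\langle F_t^\iota,\xi_t\rangle-(\varepsilon+\varepsilon^2)\langle F_t^\iota,\mu_t\rangle\big]\Big)\le1.$$

Summing over $\iota$ and applying Jensen's inequality yields

$$\sum_t\mathbb E\langle F_t,\xi_t-\mu_t\rangle\le\varepsilon n+\varepsilon^{-1}\log\Lambda\le2\varepsilon n.\tag{9}$$

It remains to bound $\langle V_0,G_0\rangle$. Fix the chain and the seeds, and let $w=V_0\mathbf 1_{B_0^c}$. Given any $z_1,\dots,z_k$, take plans attaining $V_0^r(z_i)$. Apply all their requests to the empty word, in nonincreasing order of time. There are at most $kr=J$ requests, so this produces one word $\alpha$ serving all $k$ plans.

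The prefix argument used for (7) shows that $q^\alpha(z_i)\ge w(z_i)-2J\eta$ for every $i$. Hence

$$\sum_iw(z_i)\le M\Big(\sum_ie_{z_i}\Big)+2\varepsilon k.$$

Draw the $z_i$ independently from $G_0/|G_0|$ and apply Lemma 1(b). This gives

$$\langle V_0,G_0\rangle\le M(G_0)+6\varepsilon n+G_0(B_0),\tag{10}$$

which also holds if $G_0=0$. Substituting (7) and (10) into (8), and using (4), (6) and (9), bounds $\mathbb EM(G_N)-\mathbb EM(G_0)$ by $17\varepsilon n$. ∎

**Lemma 4.** *Let $n\ge n_0$, $\delta=20\varepsilon$ and $\Omega=\{G:|G|\le2n\}$. There is a convex nondecreasing function $\Phi$ on $\Omega$ with $M\le\Phi\le M+\delta n$ such that, for $|G|\le n$ and $|\mu|\le1$,*

$$\Phi(G+\mu)-\Phi(G)\ge\sum_z\mu(z)\big[\Phi(G+e_z)-\Phi(G)-\delta\big].\tag{11}$$

*Proof.* Fix a power of two $N\ge n$. Consider unknowns $\Phi_t(G)$ for $0\le t\le N$ and $\Psi_t(G)$ for $1\le t\le N$, with $G\in\Omega$, subject to the following constraints.

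- (i) $\Phi_0\le M+\delta n$ and $M\le\Phi_N$.
- (ii) $(1-|\mu|)\Psi_{t+1}(G)+\sum_z\mu(z)\Psi_{t+1}(G+e_z)\le\Phi_t(G+\mu)$, whenever $\mu=0$, or $|\mu|\le n/N$ and $|G|\le n$.
- (iii) $\Phi_t(G)\le\sum_i\lambda_i\Psi_t(G^i)$, whenever $\lambda$ is a finite probability vector and $G\le\sum_i\lambda_iG^i$.

Constraint (i) and the trivial cases of (ii) and (iii) confine every unknown to $[M(G),M(G)+\delta n]$. By Tychonoff's theorem, it suffices to solve every finite subsystem.

Suppose one is infeasible. Farkas' lemma gives nonnegative multipliers under which all unknowns cancel and the constants violate the summed inequality. Cancellation says that the multipliers form a conserved flow through the layers

$$\Phi_0\to\text{(ii)}\to\Psi_1\to\text{(iii)}\to\Phi_1\to\cdots\to\Phi_N.$$

A constraint (ii) divides its outgoing flow in the proportions $1-|\mu|$ and $\mu(z)$. A constraint (iii) receives its incoming flow in the proportions $\lambda_i$. Normalize the flow to mass one and follow it as a Markov chain.

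Let $G_t$ be the argument of the visited $\Phi_t$. Let $S_t$ be the next constraint (ii), with its $\mu=\mu_t$, and put $S_N=G_N$. The argument of $\Psi_{t+1}$ is $G_t-\mu_t+\tilde\xi_t$, where $|\tilde\xi_t|\le1$ and $\mathbb E[\tilde\xi_t\mid S_t]=\mu_t$. Given the following constraint (iii), this argument has law $\lambda$ and is independent of $S_{t+1}$. Thus $\xi_t=\mathbb E[\tilde\xi_t\mid S_t,S_{t+1}]$ defines an $(n,N)$-chain. The violated inequality reads $\mathbb EM(G_N)>\mathbb EM(G_0)+\delta n$, contradicting Lemma 3.

So the system has a solution. For $t\ge1$, let $\widehat\Phi_t(G)$ be the infimum of the right side of (iii), and put $\widehat\Phi_0=\Phi_0$. For $t\ge1$, the function $\widehat\Phi_t$ is convex and nondecreasing, and $\Phi_t\le\widehat\Phi_t\le\Psi_t$. Therefore (ii) holds with $\widehat\Phi_{t+1}$ on the left and $\widehat\Phi_t$ on the right.

Average these inequalities over $t$ and use $\widehat\Phi_0-\widehat\Phi_N\le\delta n$. It follows that $\frac1N\sum_{t=1}^N\widehat\Phi_t$ satisfies (11) for $|\mu|=n/N$. By convexity it does so for $n/N\le|\mu|\le1$. Take a pointwise cluster point of these averages as $N\to\infty$. ∎

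## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Sufficiency.** Consider an $(\varepsilon,T)$-stable rule. Induction on $t\le T$ gives

$$\sum_{u=1}^t\langle\ell_{G_u},\nu_u\rangle\le\min_\ell\{\langle\ell,G_t\rangle+R(\ell)\}\le\inf_h\langle f(h,\cdot),G_t\rangle+\varepsilon T.$$

The witness played in round $u$ loses at most $\langle\ell_{G_{u-1}},\nu_u\rangle\le\langle\ell_{G_u},\nu_u\rangle+\varepsilon$. So the regret is at most $2\varepsilon T$ at every time $t\le T$. If $\sigma(T)\to0$, restarting with doubling horizons gives a no-regret learner.

**Necessity.** Let $n=T\ge n_0$, and take $\Phi$ and $\delta$ from Lemma 4. We claim that for each $|G|\le n$ there is an $s_G\in\mathbb R^{\mathcal Z}$ with

$$\langle s_G,G'-G\rangle\le\Phi(G')-\Phi(G)\quad(G'\in\Omega),\qquad s_G(z)\ge\Phi(G+e_z)-\Phi(G)-\delta\quad(z\in\mathcal Z).\tag{12}$$

These constraints bound each coordinate, so it again suffices to treat finite subsystems. If one were infeasible, Farkas' lemma would give $\lambda_i\ge0$ and $\mu\ge0$ with $\sum_i\lambda_i(G^i-G)=\mu$ and

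$$\sum_i\lambda_i[\Phi(G^i)-\Phi(G)]<\sum_z\mu(z)[\Phi(G+e_z)-\Phi(G)-\delta].$$

Rescale so that $\sum_i\lambda_i\le1$ and $|\mu|\le1$. By convexity the left side is at least $\Phi(G+\mu)-\Phi(G)$, contradicting (11). This proves the claim.

Since $\Phi$ is nondecreasing, $s_G\ge-\delta$. For every data set $P$ with $|P|=1$,

$$n\langle s_G,P\rangle\le\Phi(G+nP)-\Phi(G)\le nM(P)+\delta n.$$

By Lemma 1(a), $s_G-2\delta$ is dominated by an element of $Q$. As $3\delta\le1$, the function $1+2\delta-s_G$ is a surrogate. Define

$$\ell_G=1+2\delta-s_{G/2},\qquad R(\ell)=2\delta n+2\sup_{G'\in\Omega}\{\langle1+2\delta-\ell,G'\rangle-\Phi(G')\}.$$

Taking $G'=0$ shows $R\ge0$, and $\Phi\ge M$ shows $R(f(h,\cdot))\le10\delta n$. Taking $G'=G/2$ gives

$$\langle\ell,G\rangle+R(\ell)\ge2\delta n+(1+2\delta)|G|-2\Phi(G/2).$$

By (12), equality holds at $\ell=\ell_G$. Hence $\ell_G$ is a minimizer.

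For stability, convexity and (12) give

$$0\le\Phi(G+\mu)-\Phi(G)-\langle s_G,\mu\rangle\le\delta\qquad(|G|\le n,\ |\mu|\le1).$$

Let $G'=G+\nu$ with $|\nu|\le1/2$ and $|G'|\le n$. Apply this bound at $G$ with $\mu=\nu$ and $\mu=\nu+e_z/2$, and at $G'$ with $\mu=e_z/2$. The number $\Phi(G'+e_z/2)-\Phi(G')$ is then within $\delta$ of both $s_G(z)/2$ and $s_{G'}(z)/2$.

Thus $G\mapsto\ell_G$ is $4\delta$-stable, and $\sigma(T)\le10\delta=200\varepsilon$.

If $v(T)=O(T^{-a})$, then $J=O(\varepsilon^{-1-1/a})$ and $\log(dJ/\varepsilon)=O(\log(1/\varepsilon))$. This gives the last assertion. ∎

### B.2 Proof of Theorem 2

**The regret bound.** Fix a horizon $T$, an even $r$, and a comparator $c\in\Gamma_r$. Write $W=W_r$. If no example lies in $cW$, the comparator gains nothing. Otherwise let $z_0=cw$, with $w\in W$, be the first such example. Write $w(a,b]$ for the subword in positions $a+1,\dots,b$.

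Let $b_j$ be the length of the longest prefix of $w$ that can be written as $w_0\cdots w_{j-1}$ under the rules of (1). Then $b_0=0$ and $b_{r+1}=|w|$. The segment $w(b_j,b_{j+1}]$ has length at most $2^j$ and has the sign of factor $j$.

For $j\ge1$, cut this segment into at most two pieces of length at most $2^{j-1}$. Together with the segment for $j=0$, this gives cut points $0=a_0<\dots<a_K=|w|$ with $K\le2r+1$. Put $c_i=c\,w(0,a_i]$, so that $c_K=z_0$ and $c_0=c$.

Let $z=cw'$ with $w'\in W$, and let $\lambda$ be the length of the longest common prefix of $w$ and $w'$. We claim that for $i\ge1$,

$$\lambda>a_{i-1}\quad\Longrightarrow\quad z\in c_iW.\tag{13}$$

Suppose the $i$th piece lies in segment $j$. Put $a=\min\{\lambda,a_i\}$, so that $a>b_j$, and write $w'=w(0,a]\,w''$. In any factorization (1) of $w'$, the first $j$ factors have total length less than $a$, by the maximality of $b_j$. Hence $w''$ has a factorization using only factors $j,\dots,r$. Now

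$$c_i^{-1}z=w(a,a_i]^{-1}w'',$$

and the right side is reduced. Its first part is empty if $j=0$. Otherwise it has the sign and length allowed for factor $j-1$. This proves (13).

Consequently, if $z\in cW\setminus c_iW$, then $\lambda\le a_{i-1}$. In that case $c_{i-1}$ equals $z_0$ times the prefix of length $|w|-a_{i-1}$ of the reduced form of $w^{-1}w'$. This form can be computed from $z_0$ and $z$, because it is the only reduced word of length at most $2^{r+2}$ representing $z_0^{-1}z$.

Consider the strategy that moves to $c_K$ on seeing $z_0$, and moves from $c_i$ to $c_{i-1}$ on seeing an example in $cW\setminus c_iW$. It misses at most $2r+2$ examples of $cW$, so its regret to $c$ is at most $(2r+2)/r\le3$. It can be run without knowing $c$, given the times of its moves and the prefix lengths. There are at most $(1+2^{r+1}T)^{2r+2}$ such descriptions. Treat each as an expert, which ignores any instruction that it cannot execute.

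Exponential weights over $E$ experts with gains in $[0,1]$ has regret at most $\sqrt{(T/2)\log E}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here the gains lie in $[0,1/r]$. We obtain a learner for $\Gamma_r$ with regret $O(\sqrt{T\log T})$, uniformly in $r$.

Run one such learner for each $r$, on the examples in its group. In each round, at most one of them has nonzero gain. Combine them by online gradient ascent on $\{p\in\ell_2:p\ge0,\ \sum_rp_r\le1\}$, assigning unused weight arbitrarily. This set has diameter $\sqrt2$ and the gradients have norm at most one, so the added regret is $O(\sqrt T)$ (Zinkevich, 2003). Doubling removes the dependence on the horizon.

**The lower bound.** Consider any $(\varepsilon,T)$-stable rule. Put $s_G=1-\ell_G$ and $\Phi(G)=\langle s_G,G\rangle-R(\ell_G)$. Definition 2 gives

$$M(G)-\varepsilon T\le\Phi(G)\le\langle s_G,G\rangle\le M(G),\tag{14}$$

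and optimality of $\ell_G$ gives

$$D(G,G'):=\Phi(G)-\Phi(G')-\langle s_{G'},G-G'\rangle\ge0.$$

Let $m=T-1$. We first show that

$$\|s_G-s_{G'}\|_\infty\le3\varepsilon+mD(G,G')\qquad\text{whenever }|G|=|G'|=m.\tag{15}$$

Nonnegativity of $D$ and stability give

$$s_{G'}(z)-D(G,G')\le\Phi(G+e_z)-\Phi(G)\le s_{G+e_z}(z)\le s_G(z)+\varepsilon.\tag{16}$$

This is one direction of (15). For the other, let $G''=G+(G'-G)/m$. It arises from $G$ by removing one batch and adding another, so $\|s_{G''}-s_G\|_\infty\le2\varepsilon$. Moreover,

$$\begin{aligned}\tfrac1mD(G',G'')&\le(1-\tfrac1m)D(G,G'')+\tfrac1mD(G',G'')\\&=(1-\tfrac1m)\Phi(G)+\tfrac1m\Phi(G')-\Phi(G'')\\&=(1-\tfrac1m)D(G,G')-D(G'',G')\ \le\ D(G,G').\end{aligned}$$

Applying (16) to the pair $(G',G'')$ gives $s_{G''}\le s_{G'}+\varepsilon+mD(G,G')$. This proves (15).

Now let $r=2\lceil\log_2T\rceil$, so that $2^r\ge T^2$. For $c\in\Gamma_r$ and $0\le t\le2^r$, let $P_{c,t}$ be the law of $cp$, where $p$ is a uniform positive word of length $t$. Put $G_{c,t}=mP_{c,t}$ and $s_{c,t}=s_{G_{c,t}}$.

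The support of $P_{c,t}$ lies in $cW_r$, so $M(G_{c,t})=m/r$. Also $G_{c,t+1}=\frac12(G_{cx,t}+G_{cy,t})$, which gives

$$D(G_{cx,t},G_{c,t+1})+D(G_{cy,t},G_{c,t+1})=\Phi(G_{cx,t})+\Phi(G_{cy,t})-2\Phi(G_{c,t+1}).$$

Let $c$ be uniform in $\Gamma_r$, and let $t$ be independent and uniform in $\{0,\dots,2^r-1\}$. The expectation of the right side telescopes in $t$. By (14), it is at most $2\varepsilon T/2^r$. Hence (15) yields

$$\mathbb E\|s_{cx,t}-s_{c,t+1}\|_\infty\le5\varepsilon,\qquad\mathbb E\|s_{cy,t}-s_{c,t+1}\|_\infty\le5\varepsilon.$$

Right multiplication preserves the uniform distribution, so $\mathbb E\|s_{c,t}-s_{cx^{-1}y,t}\|_\infty\le10\varepsilon$. Put $u=(x^{-1}y)^{r+2}$. By the triangle inequality, some $c$ and $t$ satisfy

$$\|s_{c,t}-s_{cu,t}\|_\infty\le10(r+2)\varepsilon.$$

By (14) and $T/m\le2$, both $\langle s_{c,t},P_{c,t}\rangle$ and $\langle s_{cu,t},P_{cu,t}\rangle$ are at least $1/r-2\varepsilon$. Therefore

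$$\langle s_{c,t},P_{c,t}+P_{cu,t}\rangle\ge\frac2r-(10r+24)\varepsilon.\tag{17}$$

On the other hand, no set $c'W_r$ meets both supports. Otherwise $p^{-1}up'=w^{-1}w'$ in $\Gamma_r$, for positive words $p,p'$ of length $t$ and some $w,w'\in W_r$. The two sides have total length at most $2^{r+4}$, so they are equal in the free group. The left side is reduced and has $2(r+2)$ maximal runs of constant sign. The right side has at most $2(r+1)$ such runs, and cancellation cannot increase their number. This is a contradiction.

Thus $M(P_{c,t}+P_{cu,t})\le1/r$. Since $s_{c,t}$ is dominated by an element of $Q$, the left side of (17) is at most $1/r$. It follows that $\varepsilon\ge1/(r(10r+24))$. ∎
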